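# Threshold Sampling through Order-Preserving Networks: Optimality for the Ornstein-Uhlenbeck Process and Bounds for Nonlinear Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun showed that an error threshold is the best way to sample an Ornstein-Uhlenbeck (OU) process through one queue with i.i.d. service times and instant acknowledgements. Their cost is the long-run mean-squared error, and their estimator ignores silence. We extend this principle to every signal-independent network that is *order-preserving*: updates take effect in order, their delivery times do not depend on later updates, and sending later never means arriving earlier. Feedback messages may be delayed, lost or absent. For a scalar or isotropic OU process, every causal sampler, encoder and estimator can be replaced by a time-varying threshold and the plain predictor. The replacement generates exactly the same traffic in law, and its error is stochastically no larger at every time. The competing estimator may exploit silence, but it cannot sense packets in flight. For diffusions with isotropic additive noise and a continuously differentiable Lipschitz drift, the same holds up to an explicit factor determined by the drift and the age of information. OU processes are also extremal among these diffusions. In particular, the formula of Ornee and Sun gives sharp upper and lower bounds, in their queue, for every scalar drift whose slope lies between two negative constants.

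## I. Introduction

A remote monitor can act only on the samples that have reached it. The *age of information* $\Delta_t$ is the time elapsed since the newest of these samples was taken [1]. The age does not depend on what the signal has done, so a sampler that watches the signal can outperform one that controls only the age. This was shown for the Wiener process in [2] and for the OU process by Ornee and Sun [3]. In both cases, the optimal sampler waits until the server is idle and the estimation error has reached a threshold.

These solutions rely on regeneration. With one server, i.i.d. service times and instant acknowledgements, no packet needs to wait, and the problem splits into identical stopping problems. A delayed acknowledgement, a second hop or a competing flow destroys this decomposition, because each sampling time then affects the delays of later packets. A nonlinear drift also destroys it, because each sample value then affects later costs. The extension to more general signals is the main question raised in [3], where the joint design of the sampler and estimator is also left aside.

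We take a different route. The network reacts only to the sampling times. We therefore hold the law of these times fixed, and ask which sampler is best among all those that produce this law. The contributions are as follows.

- For a scalar or isotropic OU process and any order-preserving network, every causal policy is dominated by a threshold policy with the same traffic law (Theorem 1). One threshold policy works for all times and all nondecreasing losses. It also inherits every constraint on the traffic, such as a rate limit or an energy budget.
- For nonlinear drift and isotropic additive noise, the same holds after the error is multiplied by an explicit function of the age (Theorem 2). This function equals one at age zero, and it is bounded for strongly mean-reverting signals.
- Among these diffusions, an OU process is the easiest signal under a lower bound on the divergence of the drift. It is the hardest under a lower bound on the rate of mean reversion (Theorem 3).
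- For scalar signals, we obtain sharp bounds in the queue of [3], and a closed-form OU solution for load-independent delays without feedback. We also show that Theorem 1 fails for smooth non-affine scalar drifts, and when sending later can mean arriving earlier.

### A. Related Work

The results of [2], [3] have been extended to two-way delay with stop-and-wait sampling [4], and to unstable processes and index scheduling [5]. Guo and Kostina [6] found jointly optimal samplers and estimators for a class of continuous Markov processes without queueing. Estimators that exploit silence are studied for the Wiener process in [7]. For the age itself, stochastic-order optimality in multihop networks was proven in [8], and delayed feedback was recently treated in [9].

The closest results are the discrete-time majorization theorems of [10]–[13]. They prove that thresholds are jointly optimal for symmetric unimodal sources when successful transmissions arrive at once. We take from [10], [11] the idea of symmetrizing a rule while keeping its transmission probabilities. Its use for the single queue was suggested in [3, footnote 2]. To our knowledge, earlier results cover neither networks with several packets in flight and general feedback, nor general nonlinear drifts.

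Finding a threshold whose hitting time has a given law is the inverse first-passage problem [14]–[16]. Such thresholds are known to solve stopping problems with a distribution constraint [17]. Our construction follows the discretization and compactness argument of Anulova [14] and adapts the uniqueness argument of Loynes [18]. We include it because we need a version that is causal in the feedback. Appendix B is a form of parabolic symmetrization [19]; see [20] for divergence-free drifts.

## II. Model and Formulation

### A. System Model

The signal is a diffusion in $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0. \tag{1}$$
Here $W$ is a standard Wiener process, $\sigma>0$ is a scalar, and $b$ is continuously differentiable with a bounded derivative. Both ends know $b$, $\sigma$ and $x_0$. Let $\varphi_u$ be the flow of $\dot x=b(x)$. We call $X$ an *OU process* if $b(x)=b_0-\theta x$ with $\theta\in\mathbb R$. This includes the Wiener process and unstable processes.

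Samples are taken at times $0=S_0<S_1<\cdots$, where $S_i=\infty$ means that sampling has ended. Put $T_i=S_{i+1}-S_i$. Let $D_i\le\infty$ be the first time at which the estimator holds packet $i$ or a later one, with $D_0=0$. The age is $\Delta_t=t-S_i$ for $t\in[D_i,D_{i+1})$.

All the randomness of the network is collected in a random element $N$ of a standard Borel space, independent of $W$.

**Definition 1.** The network is *order-preserving* if $D_i=\Phi_i(N;S_1,\dots,S_i)$ for Borel functions $\Phi_i$ such that

- (P1) $D_i\ge\max\{S_i,D_{i-1}\}$ for all values of the arguments;
- (P2) $\Phi_i$ is nondecreasing in its last argument.

No stationarity or moment condition is imposed. Examples include:

1. a first-come, first-served (FCFS) queue with arbitrarily dependent service times, or a tandem of such queues, each with its own exogenous cross traffic;
2. a multi-server FCFS queue followed by a resequencing buffer;
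3. a single server with one waiting place, which is overwritten by newer packets;
4. any graph whose links forward their freshest packet at exogenous times, such as the ticks of Poisson clocks.

At time $S_i+u$, as long as no further sample has been taken, the sampler observes the feedback $J^i_u$. The path $J^i$ is an arbitrary Borel function of
$$A_i=(N,S_1,\dots,S_i).$$
We assume only that it is a real-valued, right-continuous step function with finitely many jumps on bounded intervals. Thus feedback consists of discrete messages, which may be late, noisy or missing. The history at time $S_i$ is
$$H_i=\big(S_{k+1},\,J^k_{\cdot\wedge T_k}\big)_{0\le k<i},$$
which is a function of $A_i$.

### B. Sampling Policies

The sampler has a random seed $U$, independent of $(W,N)$. It is specified by Borel maps
$$T_i=\tau_i(U,X,H_i,J^i).$$
Causality means that the event $\{\tau_i<u\}$ is unaffected by changing $X$ after time $S_i+u$, or $J^i$ after time $u$. We require $T_i>0$ and $S_i\to\infty$ almost surely. Each $S_i$ is then a stopping time of
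$$\mathcal G_t=\bigcap_{s>t}\sigma(N,U,W_r:r\le s).$$

### C. Estimators

We allow every estimator of the form
$$\hat X_t=c_i\big(t,A_i,U,X_{\cdot\wedge S_i}\big),\qquad t\in[D_i,D_{i+1}), \tag{2}$$
with $c_i$ Borel. A packet may therefore encode everything the sampler knew when it was sent. The estimator may use the delivery times, the absence of a newer packet, and even $N$. It cannot sense a packet that is still in flight. A *policy* is a sampler together with an estimator. Its error is $\varepsilon_t=X_t-\hat X_t$.

A *threshold policy* is given by
$$T_i=\inf\big\{u>0:\ |X_{S_i+u}-\varphi_u(X_{S_i})|\ge v_i(u)\big\}, \tag{3}$$
$$\hat X_t=\varphi_{t-S_i}(X_{S_i}),\qquad t\in[D_i,D_{i+1}). \tag{4}$$
The threshold $v_i(u)\in[0,\infty]$ is lower semicontinuous in $u$. It may depend on $H_i$, on $X_{S_i}$, and on $J^i$ up to time $u$. Packets carry only $(S_i,X_{S_i})$. The quantity tested in (3) is the instantaneous estimation error whenever no packet is in flight.

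### D. Problem Formulation

The *traffic* of a policy is $(N,S_1,S_2,\dots)$. The delivered traffic at time $t$ is $\Gamma_t=(i,A_i)$ for $t\in[D_i,D_{i+1})$. It determines the age.

**Definition 2.** A policy $\pi^*$ *dominates* $\pi$ *within a factor* $\Lambda(\cdot)$ if their traffic has the same law and
$$\mathbb E\,\ell\big(\Gamma_t^*,|\varepsilon_t^*|\big)\le\mathbb E\,\ell\big(\Gamma_t,\Lambda(\Delta_t)|\varepsilon_t|\big) \tag{5}$$
for every $t\ge0$ and every Borel $\ell\ge0$ that is nondecreasing in its second argument. If $\Lambda\equiv1$, we simply say that $\pi^*$ *dominates* $\pi$.

A dominating policy is no worse for outage probabilities, for finite-horizon or discounted costs, and for
$$\mathsf{mse}=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|\varepsilon_t|^2\,dt.$$
Our goal is to dominate every policy by a threshold policy.

## III. Main Results

### A. Sampling of the OU Process

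**Theorem 1.** *Let $X$ be an OU process and let the network be order-preserving. Then every policy is dominated by a threshold policy whose thresholds do not depend on the sample values.*

The design problem thus separates into two layers. One first chooses a traffic law, for instance by simulating any age-based protocol or congestion controller. The thresholds (9) below then realize this law with the stochastically smallest possible error. Even Poisson traffic can be generated exactly in this way, so queueing formulas for Poisson arrivals remain valid under signal-aware sampling.

### B. Sampling of Nonlinear Diffusions

For real numbers $\gamma\le\alpha$, consider the conditions
$$\operatorname{div}b(x)\ge-d\alpha\quad\text{for all }x, \tag{6}$$
$$\langle b(x)-b(y),x-y\rangle\le-\gamma|x-y|^2\quad\text{for all }x,y. \tag{7}$$
Every drift in (1) satisfies them for some $\gamma$ and $\alpha$. For $d=1$ they read $\gamma\le-b'\le\alpha$. Define
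$$\Lambda(\Delta)=\begin{cases}\min\{e^{(\alpha-\gamma)\Delta},\sqrt{\alpha/\gamma}\},&\gamma>0,\\ e^{(\alpha-\gamma)\Delta},&\gamma\le0.\end{cases}$$

**Theorem 2.** *Let the drift in (1) satisfy (6) and (7), and let the network be order-preserving. Then every policy is dominated within the factor $\Lambda$ by a threshold policy. If $\gamma>0$, the $\mathsf{mse}$ increases by a factor of at most $\alpha/\gamma$.*

The age therefore bounds how much a threshold policy can lose because the signal is not an OU process. Both theorems are cases of a comparison between two signals.

**Theorem 3.** *Let $X$ and $\tilde X$ be signals of the form (1), with the same $d$ and $\sigma$. Suppose that the drift of $X$ satisfies (6) and the drift of $\tilde X$ satisfies (7), where $\gamma\le\alpha$. In any order-preserving network, every policy for $X$ is dominated within the factor $\Lambda$ by a threshold policy for $\tilde X$. If the drift of $\tilde X$ is affine, the thresholds do not depend on the sample values.*

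When $\gamma=\alpha=\theta$, we have $\Lambda\equiv1$. Hence the OU process with parameter $\theta$ is the easiest signal satisfying (6) and the hardest signal satisfying (7), in every such network.

### C. Special Cases

Consider first the model of [3]. It has a scalar signal, one FCFS server, i.i.d. service times distributed as $Y$ with $0<\mathbb EY<\infty$, and instant idle/busy feedback. Call a policy *feasible* if its inter-sampling times are regenerative in the sense of [3] and $\liminf_n\mathbb E[S_n]/n\ge1/f_{\max}$, where $f_{\max}\le\infty$.

For an OU process with $\theta>0$, let $m(\theta)$ be the least $\mathsf{mse}$ of feasible non-randomized samplers with the estimator (4). By [3, Theorems 1 and 2], it is attained by sampling at the first $t\ge D_i$ with
$$|\varepsilon_t|\ge\frac{\sigma}{\sqrt\theta}\,G^{-1}\!\left(\frac{\sigma^2\,\mathbb Ee^{-2\theta Y}}{\sigma^2-2\theta\beta}\right),\qquad G(x)=\frac{e^{x^2}}x\int_0^xe^{-y^2}dy.$$
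Here $\beta$ is the root of a scalar equation given in [3], and the threshold is positive.

**Corollary 1.** *In this model, let $0<\gamma\le-b'\le\alpha$. Let $\mathsf{mse}_{\rm opt}$ be the infimum of $\mathsf{mse}$ over all feasible policies, with arbitrary estimators (2). Then*
$$m(\alpha)\le\mathsf{mse}_{\rm opt}\le m(\gamma).$$
*Each bound is attained by an OU process. In particular, the sampler and estimator of [3] are jointly optimal.*

*Proof.* Feasibility depends only on the traffic law. For the lower bound, apply Theorem 3 with both constants equal to $\alpha$ and with $\tilde X$ an OU process. For the upper bound, apply it with both constants equal to $\gamma$, starting from the policy of [3]. The equality cases follow by taking $\gamma=\alpha$. ∎

The next case includes Poisson-clock networks of any topology. Let
$$R(v)=\frac2{\sigma^2}\int_0^ve^{\theta y^2/\sigma^2}\int_0^ye^{-\theta z^2/\sigma^2}dz\,dy,$$
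which is the mean time for the OU prediction error to reach $\pm v$ from zero.

**Corollary 2.** *Let $X$ be a scalar OU process with $\theta>0$. Suppose there is no feedback and $D_i=\Phi(N,S_i)$, where $\Phi(N,\cdot)$ is nondecreasing and $\Phi(N,s)-s\ge0$ has the law of $Y$ for every $s$. Let $0<f<\infty$, and let $v>0$ solve $R(v)=1/f$. Among all policies with $\limsup_T\mathbb E\,\#\{i:S_i\le T\}/T\le f$, the least $\mathsf{mse}$ is*
$$\frac{\sigma^2-fv^2\,\mathbb Ee^{-2\theta Y}}{2\theta}.$$
*It is attained by the constant threshold $v_i\equiv v$.*

*Proof.* See Appendix E. ∎

This is the zero-delay threshold of [6]. Unlike the policy of [3], it does not depend on the delay distribution.

### D. Discussions of the Results

The following proposition marks the limits of Theorem 1.

**Proposition 1.** *Let $d=1$.*

*(a) Suppose that $b''$ is bounded and continuous. If the domination in Theorem 1 holds for every $x_0$, with some fixed predictor in place of $\varphi$, then $b$ is affine.*

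*(b) Let $X=W$ and suppose there is no feedback. If $\Phi_1$ is deterministic and $\Phi_1(s)>\Phi_1(s')$ for some $0<s<s'$, then the conclusion of Theorem 1 fails.*

*Proof.* See Appendix F. ∎

*Several receivers or sensors.* Our thresholds do not depend on the maps $\Phi_i$. One sampler therefore serves all receivers of a multicast network at once.

Suppose next that finitely many sensors observe independent OU processes and affect one another only through their sampling times. Suppose also that each faces an order-preserving network once the other sensors' signals and seeds are included in $N$. Replacing one sensor's policy by Theorem 1 leaves the laws of the other errors unchanged. Replacing the policies in turn gives threshold policies that are no worse for any sensor.

*State-dependent noise.* For a scalar diffusion with smooth volatility $\sigma(x)\in[\sigma_1,\sigma_2]$ and $\sigma_1>0$, the map $x\mapsto\int_0^xdy/\sigma(y)$ produces unit noise. If the transformed drift is as in (1), Theorem 2 applies in the new coordinate. In the original coordinate, the factor becomes $(\sigma_2/\sigma_1)\Lambda$.

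*What is not proven.* We do not find the best traffic law in closed form for a general network, and we do not claim that $\Lambda$ is sharp when $\gamma<\alpha$. Overtaking without resequencing, and loss without retransmission, generally fall outside Definition 1.

## IV. Proof of the Main Results

It suffices to prove Theorem 3. There are four steps:

1. The conditional law of each inter-sampling time can be computed from the feedback.
2. This law limits the accuracy of any estimator.
3. A causal threshold realizes the same law and meets a corresponding bound.
4. The two bounds differ by at most the factor $\Lambda$.

Order preservation then carries the comparison from one sampling interval to the receiver.

### A. Preliminaries

Let $Q^\theta_s$ be the transition kernel of $dO=-\theta O\,dt+\sigma\,dW$. For $s>0$, put
$$\psi^\theta_s(y,r)=\mathbb P\big(|O_s|\le r\,\big|\,|O_0|=y\big).$$
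This function is continuous and nonincreasing in $y$, and it vanishes as $y\to\infty$. Monotonicity holds because a convolution of radially nonincreasing functions is radially nonincreasing.

For the distribution function $F$ of a finite measure on $[0,\infty)$, define
$$L^\theta_sF(r)=\int\psi^\theta_s(y,r)\,dF(y)=\int F(y)\,\big(-d_y\psi^\theta_s(y,r)\big),\qquad L^\theta_0F=F.$$
Thus $L^\theta_s$ maps the radial distribution function of a measure $\eta$ to that of $\eta Q^\theta_s$. These operators are linear and monotone, form a semigroup, and satisfy $L^\theta_s1\le1$.

A *survival function* is a nonincreasing right-continuous map $q:[0,\infty)\to[0,1]$. Fix $n$, and put $\delta=2^{-n}$ and $t_k=k\delta$. Define
$$F_0\equiv1,\qquad F_k=\min\{L^\theta_\delta F_{k-1},\,q(t_k)\}. \tag{8}$$
For $u=t_k\le a$, set
$$B^\theta_n(u,a,r;q)=L^\theta_{a-u}F_k(r).$$
This recursion lets an OU error diffuse and repeatedly removes its largest values, leaving mass $q(t_k)$. After time $u$, nothing more is removed.

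### B. The Traffic Law Is Causal in the Feedback

**Lemma 1.** *For every sampler there are survival functions $q_i(\cdot;h,j)$, Borel in all arguments, such that on $\{S_i<\infty\}$*
$$\mathbb P(T_i>u\mid A_i)=q_i(u;H_i,J^i).$$
*If $j=j'$ on $[0,u']$, then $q_i(\cdot;h,j)=q_i(\cdot;h,j')$ on $[0,u')$.*

*Proof.* See Appendix A. ∎

The left side conditions on the entire state of the network, including its future. The right side uses only information available to the sampler.

### C. A Bound for Every Stopping Rule

**Lemma 2.** *Assume (6). Let $\zeta$ be a random element independent of $W$. Let $X$ solve (1) from a point $x(\zeta)$, and let $c=c(\zeta)$. Let $\tau=\tau(\zeta,W)$ be measurable and, for each value of $\zeta$, a stopping time of the right-continuous filtration of $W$. If $q(u)=\mathbb P(\tau>u)$, then for $u=k2^{-n}\le a$,*
$$\mathbb P(|X_a-c|\le r,\ \tau>u)\le B^\alpha_n(u,a,r;q).$$

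*Proof.* See Appendix B. ∎

### D. A Threshold with a Prescribed Law

Start $\tilde X$ at $x$, and let $e_u=\tilde X_u-\tilde\varphi_u(x)$, where $\tilde\varphi$ is the flow of its drift.

**Lemma 3.** *For each $x$ and each survival function with $q(0)=1$, there is a lower semicontinuous $v(\cdot;x,q):(0,\infty)\to[0,\infty]$ with the following properties.*

*(a) The time $\tau^*=\inf\{u>0:|e_u|\ge v(u;x,q)\}$ has survival function $q$.*

*(b) Both $v$ and $\tau^*$ are Borel in their arguments. For every $u'>u$, the value $v(u;x,q)$ depends on $q$ only through its restriction to $[0,u')$. It depends on $x$ only through the law of $e$.*

*(c) If the drift satisfies (7), then for dyadic $u\le a$,*
$$\mathbb P(|e_a|\le r,\ \tau^*>u)\ge\limsup_nB^\gamma_n(u,a,r;q).$$

*Proof.* See Appendix C. ∎

### E. Comparison of the Two Bounds

**Lemma 4.** *If $\gamma\le\alpha$, then $B^\alpha_n(u,a,r;q)\le B^\gamma_n(u,a,\Lambda(a)r;q)$.*

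*Proof.* See Appendix D. ∎

### F. Proof of Theorem 3

*Construction.* Given a policy for $X$, take $q_i$ from Lemma 1. Define a threshold policy for $\tilde X$ by
$$v_i(u)=v\big(u;\ \tilde X_{S_i^*},\ q_i(\cdot;H_i^*,J^{i*})\big), \tag{9}$$
with $v_i\equiv\infty$ if $q_i(0;H_i^*,J^{i*})<1$.

A feedback path agrees with its version stopped at $u$ on some interval $[0,u']$ with $u'>u$. By Lemmas 1 and 3(b), stopping the feedback at $u$ does not change $v_i(u)$. Hence the policy is causal. For an affine drift, the law of $e$ does not depend on $x$, so (9) does not depend on the sample value.

*Traffic.* We have $A_0^*=A_0=N$. Suppose that $A_i^*$ and $A_i$ have the same law. The history and feedback are the same functions of these variables in both systems. In particular, $q_i(0)=1$ almost surely in both.

By the strong Markov property and Lemma 3(a), $T_i^*$ has conditional survival function $q_i(\cdot;H_i^*,J^{i*})$, whatever the value of $\tilde X_{S_i^*}$. By Lemma 1, $A_{i+1}^*$ and $A_{i+1}$ have the same law. By induction, the traffic laws agree.

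*One sampling interval.* In the setting of Lemma 2, suppose that $q(0)=1$. We claim that, for any starting point of $\tilde X$,
$$\mathbb P(|X_a-c|\le r,\ \tau\in K)\le\mathbb P(|e_a|\le\Lambda(a)r,\ \tau^*\in K) \tag{10}$$
whenever $K=(u,\infty]$ or $K=[u,\infty]$ with $u\le a$.

This is immediate for $a=0$, since $e_0=0$. Let $a>0$. For $K=(u,\infty]$ with dyadic $u$, combine Lemmas 2, 4 and 3(c). Decreasing dyadic approximations give every $u<a$. For $u=a$, apply this result at times $a'\downarrow a$. The limit is valid because the paths and $\Lambda$ are continuous, and $|X_a-c|$ and $|e_a|$ have no atoms. Closed intervals follow by letting $u'\uparrow u$, or from $\tau,\tau^*>0$ when $u=0$.

*The receiver.* Fix $t$ and $i$, and condition on a value of $A_i$ for which $D_i\le t$. Put $a=t-S_i$. The event $\{t<D_{i+1}\}$ equals $\{T_i\in K\}$, where
$$K=\{u\in(0,\infty]:\ \Phi_{i+1}(N;S_1,\dots,S_i,S_i+u)>t\}.$$
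By (P2), $K$ is an interval extending to $\infty$. By (P1), it contains $(a,\infty]$. So it has the form required in (10).

Take $\zeta=(A_i,U,X_{\cdot\wedge S_i})$. The increments of $W$ after $S_i$ are independent of $\zeta$, and the estimate (2) is a function of $\zeta$. Thus (10) applies conditionally on $A_i$, with $q=q_i(\cdot;H_i,J^i)$. Its right side may be averaged over $\tilde X_{S_i^*}$.

The event $\{T_i\in K\}$ has the same conditional probability in both systems. Dividing by this probability shows that, given the same value of the delivered traffic, $|\varepsilon_t^*|$ is stochastically no larger than $\Lambda(\Delta_t)|\varepsilon_t|$. Since $\Gamma_t^*$ and $\Gamma_t$ have the same law, (5) follows. ∎

## V. Conclusion

Threshold sampling of scalar and isotropic OU processes is optimal in every signal-independent order-preserving network. This does not require i.i.d. delays, prompt feedback or a quadratic loss. For the nonlinear diffusions (1), thresholds remain optimal up to a factor controlled by the age, and OU processes give sharp bounds on the achievable error. Natural next questions are the best traffic law for a queue without acknowledgements, and the structure of optimal samplers when packets can overtake one another.

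## Appendix A: Proof of Lemma 1

Write $\xi=(U,X)$. We show by induction that, on $\{S_i<\infty\}$, the conditional law of $\xi$ given $A_i$ is $M_i(H_i)$ for a probability kernel $M_i$. For $i=0$, this holds by independence.

Assume the claim for $i$. On $\{T_i<\infty\}$, let $I_n$ be the interval $[k2^{-n},(k+1)2^{-n})$ that contains $T_i$. For bounded Borel $g$, Bayes' rule gives
$$\mathbb E[g(\xi)\mid A_i,I_n]=\frac{\int g(z)\,\mathbf 1\{\tau_i(z,H_i,J^i)\in I_n\}\,M_i(H_i)(dz)}{\int\mathbf 1\{\tau_i(z,H_i,J^i)\in I_n\}\,M_i(H_i)(dz)}.$$
For all large $n$, the path $J^i$ agrees with $J^i_{\cdot\wedge T_i}$ up to the right endpoint of $I_n$. By causality, the stopped path can then replace $J^i$ in the ratio. After this replacement, the ratio is a Borel function of $H_{i+1}$.

By martingale convergence, the left side tends to $\mathbb E[g(\xi)\mid A_{i+1}]$. This limit is therefore almost surely a function of $H_{i+1}$. Since $H_{i+1}$ is a function of $A_{i+1}$, the limit equals $\mathbb E[g(\xi)\mid H_{i+1}]$. We may take $M_{i+1}$ to be a regular conditional law of $\xi$ given $H_{i+1}$.

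Finally, set
$$q_i(u;h,j)=M_i(h)\{z:\tau_i(z,h,j)>u\}.$$
The last assertion of the lemma follows from causality and $\{\tau_i\le u\}=\bigcap_{s>u}\{\tau_i<s\}$. ∎

## Appendix B: Proof of Lemma 2

For a nonempty Borel set $E\subset\mathbb R^d$, let $E^\sharp$ be the closed ball about the origin with the same volume, and put $\emptyset^\sharp=\emptyset$. Call a finite measure *centered* if it is a point mass at the origin or has a radially nonincreasing density. Write $\rho\prec\eta$ if $\rho(E)\le\eta(E^\sharp)$ for all $E$.

Let $P_s$ be the transition kernel of (1). We first prove that, for centered $\eta$,
$$\rho\prec\eta\quad\Longrightarrow\quad\rho P_s\prec\eta Q^\alpha_s. \tag{11}$$

*Drift step.* By Liouville's formula and (6), $\det D\varphi_h\ge e^{-d\alpha h}$. Hence
$$\rho(\varphi_h^{-1}E)\le\eta(e^{\alpha h}E^\sharp).$$
So $\prec$ is preserved when $\rho$ is transported by $\varphi_h$ and $\eta$ is transported by $x\mapsto e^{-\alpha h}x$.

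*Noise step.* Let $g$ be a centered isotropic Gaussian density, and let $E$ have finite volume. Put $w=g*\mathbf 1_E$ and $w_0=g*\mathbf 1_{E^\sharp}$. The Riesz rearrangement inequality [21, Theorem 3.7] gives
$$\int_Cw\le\int_{C^\sharp}w_0$$
for every $C$ of finite volume.

Let $w^\sharp=\int_0^\infty\mathbf 1_{\{w>\lambda\}^\sharp}\,d\lambda$. Taking the supremum over sets $C$ of a given volume shows that $\int_Cw^\sharp\le\int_Cw_0$ for every ball $C$ about the origin. Also, $w^\sharp(0)=\sup w\le w_0(0)$. A radially nonincreasing density is a mixture of indicators of such balls. Therefore,
$$(\rho*g)(E)=\int_0^\infty\rho(w>\lambda)\,d\lambda\le\int w^\sharp\,d\eta\le\int w_0\,d\eta=(\eta*g)(E^\sharp).$$
For $E$ of infinite volume, the inequality follows by comparing total masses.

*Limit.* Both steps keep $\eta$ centered. For $s>0$, alternate them $m$ times, with $h=s/m$ and noise covariance $\sigma^2hI$. The drift is Lipschitz and $\varphi_h(x)=x+hb(x)+O(h^2(1+|x|))$. Hence these Euler-type approximations converge weakly to $\rho P_s$ and $\eta Q^\alpha_s$. The second limit has a density. The portmanteau theorem gives the inequality in (11) for open sets, and outer regularity gives it for all Borel sets.

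*Stopping.* Fix $\zeta$, and let $q_\zeta$ be the conditional survival function of $\tau$. Put
$$\rho_k=\mathbb P(X_{t_k}\in\cdot\,,\ \tau>t_k\mid\zeta).$$
Let $\eta_0$ be the unit mass at the origin. Let $\eta_k$ be the restriction of $\eta_{k-1}Q^\alpha_\delta$ to the ball about the origin that has mass $q_\zeta(t_k)$. Each $\eta_k$ is centered, and its radial distribution function obeys (8) with $q=q_\zeta$.

Clearly $\rho_0\prec\eta_0$. By the Markov property, $\rho_k\le\rho_{k-1}P_\delta$, and $\rho_k$ has mass $q_\zeta(t_k)$. Induction and (11) give
$$\rho_k(E)\le\min\{\eta_{k-1}Q^\alpha_\delta(E^\sharp),\,q_\zeta(t_k)\}=\eta_k(E^\sharp).$$
Apply (11) once more over $[u,a]$, and take $E$ to be the ball of radius $r$ about $c$. This yields
$$\mathbb P(|X_a-c|\le r,\ \tau>u\mid\zeta)\le B^\alpha_n(u,a,r;q_\zeta).$$

The right side is a continuous concave function of finitely many values of $q_\zeta$, because (8) uses only minima and positive linear operators. Since $\mathbb Eq_\zeta=q$, Jensen's inequality completes the proof. ∎

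## Appendix C: Proof of Lemma 3

The process $e$ starts at zero, has noise $\sigma\,dW$, and has a drift bounded by a constant times $|e|$. By Girsanov's theorem, its law on each bounded interval is absolutely continuous with respect to that of $\sigma W$. In particular, $|e_u|$ has no atoms for $u>0$.

*Step 1: Construction.* On the grid $t_k=k2^{-n}$, $k\ge1$, let $\tau_n$ be the first $t_k$ with $|e_{t_k}|\ge w_{n,k}$. The levels are defined recursively by
$$w_{n,k}=\sup\{r\ge0:\ \mathbb P(|e_{t_k}|<r,\ \tau_n>t_{k-1})\le q(t_k)\}.$$
Then $\mathbb P(\tau_n>t_k)=q(t_k)$. Define
$$v(u;x,q)=\lim_{j\to\infty}\inf\{w_{n,k}:\ n\ge j,\ |k2^{-n}-u|<1/j\}.$$

Call a closed subset of $(0,\infty)\times[0,\infty)$ a *barrier* if it is upward closed in the second coordinate. Barriers are the epigraphs of lower semicontinuous functions. Let $\tau_E$ be the hitting time of a barrier $E$ by $(u,|e_u|)$. Then $\tau_n$ is the hitting time of $E_n=\{(t_k,r):k\ge1,\ r\ge w_{n,k}\}$, and the epigraph of $v$ is
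$$\bar E=\bigcap_j\overline{\bigcup_{n\ge j}E_n}.$$

Each $w_{n,k}$ is Borel in $x$ and $q(t_1),\dots,q(t_k)$. A compact piece of a path meets $\bar E$ exactly when its distance to $\bigcup_{n\ge j}E_n$ is zero for every $j$. These observations prove (b).

*Step 2: Touching implies crossing.* If a barrier $E$ has boundary function $w$, then almost surely
$$\tau_E=\inf\{u>0:|e_u|>w(u)\}. \tag{12}$$
If (12) fails, there is a rational interval $[s,s']$ with $s>0$ on which $|e|\le w$, with equality somewhere. It suffices to show that this event is null for $e=\sigma W$.

Condition on the increments after $s$. The set of $z$ satisfying
$$|z+\sigma(W_u-W_s)|\le w(u)\quad\text{for all }u\in[s,s']$$
is convex. The event forces $\sigma W_s$ to lie on its boundary, which has zero volume. Since $W_s$ has a density and is independent of those increments, (12) follows.

*Step 3: Subsequential limits.* Every subsequence of $(E_n)$ has a further subsequence converging to a barrier $E$ in the sense of Kuratowski. This means that each point of $E$ is a limit of points of $E_n$, and each cluster point of points of $E_n$ lies in $E$. Work along this subsequence, and let $w$ be the boundary function of $E$.

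If $|e_u|>w(u)$, the path meets $E_n$ at times tending to $u$. By (12), $\limsup\tau_n\le\tau_E$. Conversely, any cluster point $u\in(0,\infty)$ of $(\tau_n)$ satisfies $(u,|e_u|)\in E$. The only possible cluster points are therefore $0$ and $\tau_E$.

Since $\mathbb P(\tau_n\le s)\le1-q(s)\to0$ as $s\downarrow0$, we get $\tau_n\to\tau_E$ in probability on $[0,\infty]$. Thus $\tau_E$ has survival function $q$.

*Step 4: Uniqueness.* Let $E,E'$ be two such limits, with boundary functions $w,w'$. Put $C=\{u:w(u)\le w'(u)\}$ and $\varsigma=\tau_E\wedge\tau_{E'}$. If $\varsigma$ is finite, it equals $\tau_E$ when it lies in $C$, and $\tau_{E'}$ otherwise. Hence
$$\mathbb P(\varsigma\le u)\le\mathbb P(\tau_E\in(0,u]\cap C)+\mathbb P(\tau_{E'}\in(0,u]\setminus C)=1-q(u).$$
Because $\varsigma$ is no larger than either hitting time, all three coincide almost surely. So the full sequence $\tau_n$ converges in probability to their common value $\tau_\infty$.

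Each point of $\bar E$ belongs to some subsequential limit. Choose countably many such limits whose union is dense in $\bar E$. Almost surely, all of them have hitting time $\tau_\infty$, and therefore $\tau^*\le\tau_\infty$. If $|e_u|>v(u)$, density and continuity give $\tau_\infty\le u$. By (12), $\tau^*=\tau_\infty$. This proves (a).

*Step 5: The error bound.* By Itô's formula and (7), $Z=|e|^2$ satisfies
$$dZ=\mu_u\,du+2\sigma\sqrt Z\,d\bar W,\qquad\mu_u\le d\,\sigma^2-2\gamma Z_u,$$
for a scalar Wiener process $\bar W$. With equality in the drift, this is the equation for the squared norm of an OU process with parameter $\gamma$. The comparison theorem [22, Chapter VI, Theorem 1.1] applies, because the diffusion coefficient is $1/2$-Hölder and the bounding drift is Lipschitz. It states that $Z$ stays below the solution with equality that has the same initial value and noise. Restarting this comparison at time $u$ gives
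$$\mathbb P(|e_{u+s}|\le r\mid e_{u'},\,u'\le u)\ge\psi^\gamma_s(|e_u|,r).$$

Let $\tilde F_k(r)=\mathbb P(|e_{t_k}|\le r,\ \tau_n>t_k)$. Then $\tilde F_0\equiv1$ and
$$\tilde F_k(r)=\min\{\mathbb P(|e_{t_k}|\le r,\ \tau_n>t_{k-1}),\,q(t_k)\}\ge\min\{L^\gamma_\delta\tilde F_{k-1}(r),\,q(t_k)\}.$$
By induction and one more step over $[u,a]$,
$$\mathbb P(|e_a|\le r,\ \tau_n>u)\ge B^\gamma_n(u,a,r;q).$$

For dyadic $u$ and large $n$, both $\{\tau_n>u\}$ and $\{\tau^*>u\}$ have probability $q(u)$. Also $\mathbb P(\tau^*>u,\ \tau_n\le u)\to0$. The probability of their symmetric difference therefore tends to zero, which proves (c). ∎

## Appendix D: Proof of Lemma 4

Fix one of the semigroups $L=L^\theta$, and consider the recursion
$$F_0\equiv1,\qquad F_k=\min\{L_{s_k}F_{k-1},\,q_k\},$$
with arbitrary steps $s_k\ge0$ and levels $q_k\in[0,1]$. The final step from $u$ to $a$ is included by taking $q_k=1$.

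We claim that shortening the steps can only increase the $F_k$. First, $L_sF_k\le F_k$ for all $s\ge0$. This holds for $k=0$, and inductively
$$L_sF_k\le\min\{L_{s_k}L_sF_{k-1},\,q_kL_s1\}\le F_k.$$
Now let $F'_k$ use steps $s'_k\le s_k$. If $F'_{k-1}\ge F_{k-1}$, then
$$L_{s'_k}F'_{k-1}\ge L_{s'_k}F_{k-1}\ge L_{s'_k}L_{s_k-s'_k}F_{k-1}=L_{s_k}F_{k-1}.$$
This proves the claim.

Let $O^\theta$ be the OU process with parameter $\theta$ and $b_0=0$. The process $e^{\theta t}O^\theta_t$ moves as $\sigma W$ run on the clock $\int_0^te^{2\theta s}ds$. Hence $r\mapsto B^\theta_n(u,a,e^{-\theta a}r;q)$ is produced by the recursion for $L^0$, with steps equal to the increments of this clock. These increments increase with $\theta$. The claim gives the lemma with the factor $e^{(\alpha-\gamma)a}$.

If $\gamma>0$, put $\kappa=\alpha/\gamma\ge1$. The process $\sqrt\kappa\,O^\alpha_t$ moves as $O^\gamma_{\kappa t}$. Hence $r\mapsto B^\alpha_n(u,a,r/\sqrt\kappa;q)$ is produced by the recursion for $L^\gamma$, with every step multiplied by $\kappa$. The claim gives the factor $\sqrt\kappa$. ∎

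## Appendix E: Proof of Corollary 2

By Theorem 1, it suffices to consider the estimator (4). For $i\ge1$, let $Z_i=X_{S_i}-\varphi_{T_{i-1}}(X_{S_{i-1}})$. Fix $t$, and put
$$M_s=\sigma\int_0^{s\wedge t}e^{-\theta(t-r)}dW_r,\qquad m_i=M_{S_i}-M_{S_{i-1}}.$$
Then $\varepsilon_t=\sum_{i\ge1}m_i\mathbf 1\{D_i>t\}$, and the partial sums are bounded by $2\sup_s|M_s|\in L^2$.

For $i<j$, the event $\{D_i>t\}$ belongs to $\mathcal G_{S_i\wedge t}$ and implies $\{D_j>t\}$. The cross terms therefore vanish by optional sampling. Since $\sum_i\mathbb Em_i^2=\mathbb EM_t^2$,
$$\mathbb E\varepsilon_t^2=\frac{\sigma^2}{2\theta}(1-e^{-2\theta t})-\mathbb E\sum_{i\ge1:\,D_i\le t}e^{-2\theta(t-S_i)}Z_i^2. \tag{13}$$
Without feedback, the signal and the sampling times are jointly independent of $N$. Integrating (13) gives
$$\int_0^T\mathbb E\varepsilon_t^2\,dt\ge\frac{\sigma^2T}{2\theta}-\frac{\sigma^2}{4\theta^2}-\frac{\mathbb Ee^{-2\theta Y}}{2\theta}\,\mathbb E\sum_{i\ge1:\,S_i\le T}Z_i^2. \tag{14}$$

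The function $R\ge0$ solves $\frac{\sigma^2}2R''-\theta yR'=1$. Itô's formula and Fatou's lemma, applied on each sampling interval cut off at $T$, give $\mathbb E\sum_{S_i\le T}R(Z_i)\le T$.

The same equation shows that $R(y)$ is a power series in $y^2$ with nonnegative coefficients. It is therefore convex in $y^2$. Let $\lambda>0$ be its slope with respect to $y^2$ at $y=v$. Then
$$y^2\le\frac{R(y)}\lambda+\Big(v^2-\frac{R(v)}\lambda\Big),$$
and the term in parentheses is nonnegative, as is seen by setting $y=0$. Summing, and using the rate constraint and $fR(v)=1$, yields
$$\limsup_T\frac1T\,\mathbb E\sum_{S_i\le T}Z_i^2\le fv^2.$$
Together with (14), this proves the lower bound.

For the constant threshold, $Z_i^2=v^2$, and the $T_i$ are i.i.d. with mean $R(v)=1/f$. Integrating (13) and applying the elementary renewal theorem gives equality. ∎

## Appendix F: Proof of Proposition 1

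(a) Consider the policies that never sample and use a constant estimate $c$. A dominating policy also never samples. Its fixed prediction at time $t$ must therefore minimize both $\mathbb E(X_t-c)^2$ and $\mathbb E(X_t-c)^4$ over $c$. With $Z_t=X_t-\mathbb EX_t$, this gives $\mathbb EZ_t^3=0$ for all $t$.

By Itô's formula,
$$0=\frac d{dt}\mathbb EZ_t^3=3\operatorname{Cov}\big(Z_t^2,b(X_t)\big).$$
Expand $b$ to second order about $\mathbb EX_t$. The linear term contributes nothing, because $\mathbb EZ_t^3=0$. As $t\downarrow0$, we have $(Z_t-\sigma W_t)/\sqrt t\to0$ in every $L^p$. Hence
$$0=\lim_{t\downarrow0}t^{-2}\operatorname{Cov}\big(Z_t^2,b(X_t)\big)=\sigma^4b''(x_0).$$
Since $x_0$ is arbitrary, $b$ is affine.

(b) Let $w$ be the median of $|W_s|$. Consider the policy that uses (4) and takes a single sample, at time $s$ if $|W_s|<w$ and at time $s'$ otherwise. A threshold policy with the same traffic law must instead sample at $s$ exactly when $|W_s|\ge w$, up to a null event.

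At time $t=\Phi_1(s')$, a packet sent at $s'$ has arrived and a packet sent at $s$ has not. For either policy,
$$\mathbb E\varepsilon_t^2=\mathbb E[W_s^2;\,S_1=s]+\frac{t-s}2+\frac{t-s'}2.$$
The first term is strictly larger for the threshold policy, so domination fails. ∎
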